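# Sequential Assignment when the Remaining Verification Capacity is Concealed

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal with commitment assigns $k$ identical objects, without transfers, to $n$ agents who arrive one at a time with i.i.d. private types. She can verify $m$ of them, where $1\le m<k<n$. Taori (2026) found the optimal mechanisms when agents see how many checks remain, and left non-disclosure open. We show that, for every atomless distribution with full support on $[0,1]$, she does strictly better by keeping the history secret. Our main result concerns markets in which $m$, $k-m$ and $n-k$ are of order $n$ and the density is bounded away from zero and infinity. Relative to the best static mechanism, the optimal loss is $\Theta(\log n)$ under full disclosure. It is $\Theta(n^{-3})$ if agents see only who was served before them, and $e^{-\Theta(n)}$ if they see only how many objects remain. If they see no history, it is $\Theta(n^{-1/2}e^{-nI})$ for an explicit $I>0$.

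## 1 Introduction

We consider a principal who must serve or reject each of $n$ agents on arrival. She has $k$ objects, every agent wants one, and her gain from serving an agent is his private type. She cannot use money, but she can check $m<k$ reports. Taori (2026) characterises the optimal mechanisms when each agent knows how many objects and checks are left. That paper closes by asking what happens if the availability of a check is not disclosed. We take up this question, retaining the principal's commitment to the mechanism.

For example, consider an agency that awards grants on a rolling basis and can audit only some applications. It may have to publish its awards, or at least the number still available. It need not say which applications it audited.

We compare four disclosure regimes with the static problem, in which all reports arrive before any decision. Suppose that $m$, $k-m$ and $n-k$ are of order $n$, and that types have a density bounded away from zero and infinity. The best sequential mechanism then falls short of the static optimum by the following amounts, measured in total payoff.

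| The arriving agent sees | Optimal loss |
|---|---|
| past allocations and remaining checks (Taori's problem) | $\Theta(\log n)$ |
| past allocations | $\Theta(n^{-3})$ |
| the number of remaining objects | $e^{-\Theta(n)}$ |
| no history | $\Theta(n^{-1/2}e^{-nI})$ |

The exponent $I$ depends only on $k/n$ and $m/n$. All our mechanisms are exactly incentive compatible and respect both capacities on every path.

The gain has a simple source. A low type tells the truth if a high report is as likely to be checked as a low report is to be rejected. Under full disclosure this must hold in each state, so the principal keeps moving her cutoff to make checks and rejections run out together. Under concealment it need only hold on average over the states that the agent cannot distinguish. She can then keep the cutoff almost fixed and absorb the fluctuations out of sight.

## 2 Literature Review

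Derman, Lieberman and Ross (1972) solved sequential assignment with observable types. Ben-Porath, Dekel and Lipman (2014) studied allocation with costly verification in place of transfers, and Epitropou and Vohra (2019) treated sequential arrivals for one object. Erlanson and Kleiner (2024) solved the static problem with a limited number of checks. Their optimum is our benchmark. They also observed that it is Bayesian but not ex post incentive compatible, a static counterpart of the gain from concealment.

The closest paper is Taori (2026), whose model we use and whose main theorem solves the first of our four regimes. Külpmann (2026) studies an exhaustible audit without commitment, with its availability publicly observed. The general idea that hiding history relaxes the incentive constraints of short-lived agents appears in Kremer, Mansour and Perry (2014).

Our logarithmic rate is not new in substance. Taori's theorem reduces full disclosure to a multisecretary problem, where this rate goes back to Lueker (1998) and Bray (2019). We include a short proof for completeness. The other three rates are our contribution. One construction borrows the priority rule of Alaei's (2014) conservative magician, with a different feasibility argument. Another was suggested by Burke's (1956) theorem that past departures from a stationary M/M/1 queue reveal nothing about its current length.

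Section 3 sets out the model and Section 4 contains the main result. Section 5 analyses an explicit mechanism in markets of any size, and Section 6 concludes. The lemmas are in the Appendix.

## 3 Model

Let $1\le m<k<n$. Agents $1,\dots,n$ arrive in order. Their types $t_i$ are i.i.d. with an atomless distribution $F$ that has full support on $[0,1]$ and mean $\mu$. Each agent strictly wants an object. The principal commits to a mechanism and maximises the expected sum of the types she serves.

As in Taori (2026), we use direct mechanisms with three decisions: check the agent and serve him if he was truthful, serve him unchecked, or reject him. Decisions may depend on earlier reports and on private randomisation. Let $X_i$ indicate that agent $i$ is checked and $R_i$ that he is rejected. With $d=n-k$, feasibility means
$$\sum_i X_i\le m,\qquad \sum_i R_i\ge d .$$
The principal may write off checks, which then count as spent.

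The *record* lists which earlier agents were served. The *state* $s$ consists of the record and the number of checks left. Agent $i$ knows $n,k,m$, his index and the mechanism. He also sees a signal $\sigma$, which depends on the regime:

- **full:** the state;
- **record:** the record;
- **stock:** the number of objects left;
- **none:** nothing.

Given $\sigma$, let $p_i(t|\sigma)$ and $q_i(t|\sigma)$ be the probabilities that report $t$ is checked and that it is served unchecked. Incentive compatibility requires
$$p_i(t|\sigma)+q_i(t|\sigma)\ge q_i(t'|\sigma)\qquad\text{for all }t,t'. \tag{1}$$
In the static problem, decisions may depend on all $n$ reports and (1) is imposed with no signal. Since (1) is preserved by averaging, the optimal values satisfy
$$V_{\rm full}\le V_{\rm record}\le V_{\rm stock}\le V_{\rm none}\le V_{\rm static}.$$

Under full disclosure, backward induction shows that neither write-offs nor the order of past allocations affect the value. This is therefore Taori's problem. An *aligned sequential-threshold mechanism* has
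$$q(t|s)=\beta(s),\qquad p(t|s)=(1-\beta(s))\mathbf 1\{t>c(s)\}.$$
Here $c(s)$ is the continuation cost of one object and one check, and $\beta(s)=0$ whenever equally many objects and checks remain. Once the checks are gone, or the objects suffice for all remaining agents, agents are served unchecked while objects last. Taori's Theorem 2 states that every such mechanism attains $V_{\rm full}$. The proof of Theorem 3 there shows that $0<c(s)<1$ outside these boundary states.

Throughout, we write
$$N=m+d,\qquad \theta=m/d,\qquad \rho=m/N .$$
For $\vartheta>0$, let $c_\vartheta=F^{-1}(1/(1+\vartheta))$ and $L(\vartheta)=E[t\mid t\le c_\vartheta]$. A type is *high* if it exceeds $c:=c_\theta$, and *low* otherwise. The number $H$ of high types is $\mathrm{Bin}(n,\rho)$. Lemma 1 shows that no mechanism, even a static one, earns more than
$$B=n\mu-d\,L(\theta).$$

## 4 Optimal Mechanism

Concealment links the incentive constraints of different states. We first show how this changes the form of an optimal mechanism.

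**Definition 1.** A mechanism is a *ranked-threshold mechanism* if there are numbers $\beta(\sigma)$, $\lambda(s)$ and $c(s)$, with $c(s)=\infty$ when no check is left, such that the following hold. The conditions apply to each agent, almost every $t$, and all reached states in which an object remains.

1. $p(t|s)=(1-q(t|s))\mathbf 1\{t>c(s)\}$.
2. $E[q(t|s)\mid\sigma]=\beta(\sigma)$.
3. If $s,s'$ give the same signal and $\min\{t,c(s)\}-\lambda(s)>\min\{t,c(s')\}-\lambda(s')$, then $q(t|s')>0$ implies $q(t|s)=1$.

If the signal reveals the state, this is the sequential-threshold form.

**Theorem 1.** *In each of the regimes record, stock and none, some ranked-threshold mechanism is optimal.*

Every report is owed the same probability of unchecked service. The principal delivers it in the states where it is cheapest, and these states vary with the report.

**Proof.** Each type is independent of the past. Averaging decisions given the state and the report therefore preserves payoffs, transitions and (1).

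A mechanism is thus described by state probabilities $\pi_s$, functions $x_s=\pi_sp(\cdot|s)$ and $y_s=\pi_sq(\cdot|s)$, and write-off flows, all nonnegative. They satisfy finitely many linear balance equations between states. The other constraints define a convex cone. They say that infeasible decisions have zero mass, that $x_s+y_s\le\pi_s$, and that
$$\sum_{s\in\sigma}y_s(t)\le b_\sigma\le\sum_{s\in\sigma}(x_s(t)+y_s(t))$$
for some numbers $b_\sigma$. It suffices to impose them almost everywhere, because exceptional reports can be treated like one fixed regular report.

An optimum exists by weak-* compactness. We may assume $\sum_{s\in\sigma}y_s\equiv b_\sigma$, after replacing some checks by unchecked allocations followed by write-offs.

Consider the policy that ignores reports and mixes over all feasible decisions and write-offs. It gives every state positive mass. These masses solve a triangular linear system, so they stay positive when the right-hand side of the balance equations is slightly perturbed. The optimal value is hence a finite concave function near the given right-hand side, and it has a supergradient there. With this supergradient as multiplier, our optimum maximises the Lagrangian over the cone.

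In the Lagrangian, $x_s(t)$ and $y_s(t)$ have coefficients of the form $t-c(s)$ and $t-\lambda(s)$. Fix the other variables and maximise at each $t$ subject to $\sum_{s\in\sigma}y_s(t)=b_\sigma$, which is condition 2. Maximising over $x_s(t)$ gives condition 1. The net coefficient of $y_s(t)$ is then
$$t-\lambda(s)-(t-c(s))^+=\min\{t,c(s)\}-\lambda(s),$$
which gives condition 3. ∎

To find what the optimum is worth, we use a simpler class of rules.

**Definition 2.** In a *flag rule*, the principal privately decides, before the report, whether to raise a check flag and whether to raise a rejection flag. A report above a given cutoff is served, after a check if the check flag is up. Any other report is rejected if the rejection flag is up, and is served unchecked otherwise. The rule is *balanced* on an event if the two flags have the same conditional probability $\phi$ there.

Under a balanced rule every report is served unchecked with probability $1-\phi$. So (1) holds on that event.

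A market is *regular* if $F$ has a density with $0<\underline f\le f\le\bar f<\infty$ and $\min\{m,k-m,n-k\}\ge\delta n$, where $\delta>0$. Asymptotic statements are for large $n$, with constants that depend only on $\delta,\underline f,\bar f$. In a regular market,
$$m/n+\delta^2\le\rho\le k/n-\delta^2 .$$
Let $\mathrm{KL}(x\|\rho)=x\log\frac x\rho+(1-x)\log\frac{1-x}{1-\rho}$ and
$$I=\min\{\mathrm{KL}(k/n\,\|\,\rho),\ \mathrm{KL}(m/n\,\|\,\rho)\}.$$
Our main result is the following.

**Theorem 2.** *In regular markets:*

- *(i) $B-V_{\rm full}=\Theta(\log n)$;*
- *(ii) $B-V_{\rm record}=\Theta(n^{-3})$;*
- *(iii) $B-V_{\rm stock}=e^{-\Theta(n)}$;*
- *(iv) $B-V_{\rm none}=\Theta(n^{-1/2}e^{-nI})$.*

To earn $B$, the principal must check $m$ high types and reject $d$ low types. Enough of both arrive unless $H\notin[m,k]$, and the probability of that event is the rate in (iv).

When the record is public, she must also keep the expected number of remaining checks close to $\theta$ times the number of remaining rejections. She can do this exactly once the public is suitably unsure about the checks. The difficulty lies in creating that uncertainty, because the date of the first rejection is informative. This costs $n^{-3}$. An agent who sees only the stock does not know that date, which explains the gap between (ii) and (iii).

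**Proof.**

**Part (i).** Let $\Phi(u)=\int_0^uF^{-1}$ and $u=d/N$. Consider any mechanism that serves the first $k-m$ agents unchecked and then rejects exactly $d$ of the last $N$ by cutoffs. Let $u_j$ be the random quantile of the cutoff when $j$ agents remain. Then $\sum_jEu_j=Nu$, and the density bounds show that the shortfall from $B$ is
$$\sum_{j=1}^NE\Phi(u_j)-N\Phi(u)=\Theta(S),\qquad S:=\sum_{j=1}^NE(u_j-u)^2 .$$

For the upper bound, let $u_j$ be the number of rejections still due divided by $j$, and check everyone served among the last $N$ agents. The rejections then follow sampling without replacement. So $Eu_j=u$, $\mathrm{Var}(u_j)\le1/(4j)$ and $S=O(\log n)$.

For the lower bound, Taori's theorem gives an optimal mechanism of the form considered. Let $\xi_j$ be the rejection indicator minus $u_j$, and let $v_j=E\xi_j^2$. The $\xi_j$ are martingale differences in order of arrival, and $\sum_l(u_l-u)=-\sum_l\xi_l$. Hence $\sum_{l<j}E[\xi_j(u_l-u)]=-v_j$. By the inequalities of Bessel and Cauchy–Schwarz,
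$$S\ge\sum_{j:v_j>0}\frac1{v_j}\sum_{l<j}\big(E[\xi_j(u_l-u)]\big)^2\ge\sum_j\frac{v_j}{j}.$$
Also $v_j=E[u_j(1-u_j)]\ge u(1-u)-E|u_j-u|$. Thus $S\ge u(1-u)\log N-2\sqrt S$, and $S=\Omega(\log n)$.

**Part (ii), lower bound.** Take any mechanism that is incentive compatible given the record. Put
$$D_i=\sum_{j\le i}(X_j-\theta R_j),\qquad h_i=P(R_i=1,\ t_i>c),\qquad \omega=(1+\theta)\sum_ih_i .$$
Let $\zeta_i$ be the expectation of $X_i-\theta R_i$ given the record before $i$.

At that record write $r=1-p_i-q_i$ and $\phi=1-\sup q_i$. By (1), $r\le\phi\le p_i+r$. Since $F(c)=1/(1+\theta)$,
$$\zeta_i\ge\phi-(1+\theta)\int r\,dF\ge-(1+\theta)\int_{t>c}r\,dF .$$
The negative parts therefore satisfy $E\sum_i\zeta_i^-\le\omega$.

Let $\tau\le n$ be the date of the first rejection. It is a stopping time for the record. Feasibility gives $D_n\le0$, so for every $i$,
$$E[D_i;\tau>i]=E[D_n;\tau>i]-E\Big[\sum_{j>i}\zeta_j;\tau>i\Big]\le\omega .$$
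As $D_i\ge0$ on $\{\tau>i\}$, it follows that
$$ED_{\tau-1}=\sum_{i=0}^{n-1}E[D_i;\tau=i+1]\le n\omega .$$
On the other hand, $ED_{\tau-1}-\theta=ED_\tau=E\sum_{j\le\tau}\zeta_j\ge-\omega$. Hence $\theta\le(n+1)\omega$, that is, $\sum_ih_i\ge\rho/(n+1)$.

The density bound gives
$$E[(t_i-c)^+R_i]\ge\int_0^\infty(h_i-\bar fy)^+dy=\frac{h_i^2}{2\bar f}.$$
By Lemma 1 and Cauchy–Schwarz,
$$B-V_{\rm record}\ge\frac{\rho^2}{2\bar f\,n(n+1)^2}.$$

**Part (ii), upper bound.** Let $\ell=\lfloor\delta n/2\rfloor$, and let $\kappa,b,K$ be as in Lemma 4. Apply that lemma with
$$a_i\propto y_i^4,\qquad y_i=\lceil15/\kappa\rceil+\min\{i-1,\ell+1-i\}.$$
The ratios $e_i=a_{i+1}/a_i-1$ satisfy $|e_i|\le15/y_i\le\kappa$. Moreover,
$$a_{\ell+1}=O(n^{-5}),\qquad\sum_{i\le\ell}a_ie_i=0,\qquad\sum_{i\le\ell}a_ie_i^2=O(n^{-2}). \tag{2}$$

If the first rejection occurs at $i\le\ell$, continue with the rules of Lemma 3 for
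$$\vartheta_i=\theta+\frac{bKe_i}{d-1}.$$
That lemma applies because $|bKe_i|\le\theta/2$. After $d$ rejections, or if there is none by date $\ell$, serve everyone unchecked. If the objects run out, reject everyone left. Each agent sees whether an object remains, and if one does he faces a rule that is balanced given the record. So (1) holds.

Since $\ell+N+\delta n/2\le n$, all $d$ scheduled rejections occur by date $n$, except with probability $a_{\ell+1}/\kappa+e^{-\Omega(n)}$. When they do, they are the only rejections. A type rejected by a flag rule with cutoff $c_\vartheta$ has mean $L(\vartheta)$. The expected sum of rejected types is therefore at most
$$\sum_{i\le\ell}a_i\big[L(\theta)+(d-1)L(\vartheta_i)\big]+n\big(a_{\ell+1}/\kappa+e^{-\Omega(n)}\big). \tag{3}$$

The function $L(\vartheta)=(1+\vartheta)\Phi(1/(1+\vartheta))$ has a Lipschitz derivative on $[\theta/2,2\theta]$. Expand it at $\theta$ and use (2). The linear term vanishes, so (3) is at most $dL(\theta)+O(n^{-3})$.

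**Part (iii).** Apply Lemma 4 with $a_i\propto(1+\kappa)^{\min\{i-1,\ell+1-i\}}$, so that $a_{\ell+1}=e^{-\Omega(n)}$. After the first rejection, serve everyone unchecked through date $\ell$. Given only that a rejection occurred by then, Lemma 4 supplies the hypothesis of Lemma 3 with $\vartheta=\theta$. Start those rules at date $\ell+1$, and treat the remaining cases as in part (ii).

Up to date $\ell$, the stock tells an agent only whether a rejection has occurred, and the rules are balanced given this. Afterwards they are balanced given whether a rejection occurred by $\ell$ and the record since $\ell$. This information determines the stock, so (1) holds.

Now (3), with every $\vartheta_i=\theta$, gives a shortfall of $e^{-\Omega(n)}$. The lower bound follows from part (iv), because $V_{\rm stock}\le V_{\rm none}$ and $I=O(1)$.

**Part (iv).** The upper bound follows from Lemma 5 and Theorem 3 below, whose proof does not use the present theorem.

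For the lower bound, take a mechanism with payoff $B-G$. Let $A$ be either $\{H>k\}$ or $\{H<m\}$, and let $P_i=P(A\mid t_1,\dots,t_i)$. Let $\tau$ now be the first date at which a high type is rejected or a low type is checked, with $\tau=\infty$ if there is none.

On $A$, either $\tau\le n$ or fewer than $m$ agents are checked. By Lemma 1, the latter event has probability at most $G/\eta$, and $E[|t_\tau-c|;\tau\le n]\le G/\eta$. Here $\eta=E(c-t)^+=\Omega(1)$. Decisions do not depend on later types, so for any $\chi>0$,
$$P(A)\le\frac G\eta+E[P_\tau;\tau\le n]\le\frac G\eta+\frac G{\eta\chi}+\sum_iE\big[P_i;\ |t_i-c|<\chi P_i\big].$$

The variable $P_i$ depends only on which types are high. Given that information, $t_i$ has a bounded density. The last sum is thus $O(\chi\sum_iEP_i^2)$, which is $O(\chi P(A))$ by Lemma 5. A small constant $\chi$ gives $G=\Omega(P(A))$. Lemma 5 evaluates $P(A)$ for both choices of $A$. ∎

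The static optimum is closer to $B$ than any of these four values by an unbounded factor. This gives the comparison in the Introduction, which is proved in the Appendix.

**Corollary 1.** *In regular markets, Theorem 2 holds with $V_{\rm static}$ in place of $B$.*

## 5 Properties of the Secret Quota Mechanism

We now describe the mechanism behind part (iv). This section needs neither a density nor a large market.

**Definition 3.** The *secret quota mechanism* computes a schedule of decisions as if objects were unlimited. It uses flag rules with cutoff $c$, and it counts down a quota of $m$ checks and a quota of $d$ rejections.

- The flag of the smaller quota (rejections, if $m=d$) is up whenever its counter is positive. Let $\phi_i$ be the ex ante probability of this at date $i$.
- The other flag is raised with ex ante probability $\phi_i$, on the histories where its own counter is highest. Ties are broken at random.

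The schedule is carried out with two exceptions.

- (a) All scheduled allocations after the $k$-th are cancelled.
- (b) Suppose that, after (a), a high report of agent $i$ is more likely to be served unchecked than a low one. Then his unchecked allocations at high reports are cancelled at random until the two probabilities agree.

**Theorem 3.** *Let $1\le m<k<n$, and let $F$ be atomless with full support on $[0,1]$.*

1. *The secret quota mechanism is feasible, and it is incentive compatible when no history is disclosed. It earns at least $B-2\Gamma$, where*
$$\Gamma=\begin{cases}E(H-k)^+,&m\ge d,\\ (d/m)\,E(m-H)^+,&m<d.\end{cases}$$
2. *$V_{\rm none}>V_{\rm full}$. Hence no aligned sequential-threshold mechanism is optimal when the history can be kept secret.*

**Proof.** (1) By Lemma 6, neither counter becomes negative. Together with (a), this gives feasibility. The schedule rejects at most $d$ agents, each with conditional mean $L(\theta)$, so it would earn at least $B$.

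Let $J$ be the final value of the rejection counter. The schedule serves $k+J$ agents. It makes $\rho\sum\phi_i$ checks and $(1-\rho)\sum\phi_i$ rejections in expectation, so the final check counter has mean $\theta EJ$. If $m\ge d$, then $J=(H-k)^+$. If $m<d$, the final check counter is $(m-H)^+$. In both cases $EJ=\Gamma$, so exception (a) costs at most $\Gamma$.

Let $E_i$ be the event that at least $k$ scheduled allocations precede $i$. Let $\nu_i$ be the probability that $E_i$ occurs with the rejection flag down. After (a):

- a low report is served, unchecked, with probability $\beta_i=1-\phi_i-\nu_i$;
- a high report is served with probability $1-P(E_i)\ge\beta_i$, and is served unchecked with probability at most $1-\phi_i$.

After (b), every report is served with probability at least $\beta_i$ and served unchecked with probability at most $\beta_i$. This gives (1).

Exception (b) removes probability at most $\nu_i$ at date $i$. On the event defining $\nu_i$, agent $i$ has a scheduled allocation beyond the $k$-th. So $\sum_i\nu_i\le EJ=\Gamma$, which proves the payoff bound.

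(2) Take the aligned mechanism that serves the first $k-m-1$ agents unchecked and then sets $\beta(s)=0$. Its cutoffs are interior, so with positive probability agent $n-2$ finds two objects and one check. He is then rejected (event $A$) or checked and served (event $A'$), each with positive probability. On $A$, the last two agents are served and a check lies idle. On $A'$, agent $n-1$ gets the last object unchecked.

On $A\cup A'$, let agent $n-1$ instead face a flag rule with cutoff $\mu$. Raise the check flag on a subevent of $A$ and the rejection flag on a subevent of $A'$, both of probability $a>0$. If he is rejected, serve agent $n$ unchecked. The rule is balanced on $A\cup A'$, so (1) holds without disclosure. The payoff rises by $aE(\mu-t)^+>0$. ∎

When $m\ge d$, the rejection flag is always up on $E_i$, so (b) is never needed. The mechanism then rejects the first $d$ low types and serves everyone else while objects last.

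For example, let $(n,k,m)=(3,2,1)$ with uniform types. The secret quota mechanism earns $19/16=1.1875$, whereas $V_{\rm full}=9/8=1.125$. The static optimum is about $1.223$ (Erlanson and Kleiner, 2024, Example 1).

## 6 Conclusion

In large regular markets, almost all of the cost of sequential arrival comes from disclosing the remaining checks. Hiding them reduces the loss from order $\log n$ to order $n^{-3}$, even if every allocation is public. Hiding the dates of past allocations as well makes it exponentially small.

We have not found closed forms for the numbers in Theorem 1, or the exact exponent in the stock regime. Heterogeneous objects, the other extension proposed by Taori (2026), are not treated here.

## 7 Appendix

**Lemma 1.** *Let $\eta=E(c-t)^+$. In every regime, and in the static problem, the payoff $U$ of an incentive compatible mechanism satisfies*
$$B-U\ge E\sum_i(t_i-c)^+R_i+\eta E\sum_i(c-t_i)^+X_i+\eta E\Big[m-\sum_iX_i\Big].$$

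**Proof.** Fix an agent and a signal, and put $r=1-p-q$ and $\phi=1-\sup q$. By (1), $r\le\phi\le p+r$. We have the identity
$$\int[tr-(c-\eta)r+\eta p]\,dF=\int\big[(t-c)^+r+(c-t)^+(\phi-r)+\eta(p+r-\phi)\big]dF .$$
Since $\eta\le1$ and $(c-t)^+\le1$, the right integrand is at least $(t-c)^+r+\eta(c-t)^+p$.

Average over signals and sum over agents. The claim follows from $U=n\mu-E\sum t_iR_i$, $\sum R_i\ge d$, $c\ge\eta$, and $(c-\eta)d-\eta m=dL(\theta)$. ∎

Let $Z$ denote the number of checks left. For a measure $w$ on $\{0,\dots,m\}$, write $|w|$ for its mass and $\bar w(z)=\sum_{y\ge z}w(y)$. The next lemma lets the principal prescribe the public belief about $Z$.

**Lemma 2.** *Suppose that $Z$ has unnormalised law $w$ on some event determined before the current report. Let $w^R,w^S$ be nonnegative measures with $|w^R|+|w^S|=|w|$, and put $v=\bar w-\bar w^R-\bar w^S$. Assume*
$$w^R\le\frac{w}{1+\vartheta},\qquad0\le v\le\frac{\vartheta w}{1+\vartheta},\qquad\sum_zv(z)=\vartheta|w^R| .$$
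*Then some flag rule with cutoff $c_\vartheta$ is balanced on that event, and leaves $Z$ with unnormalised law $w^R$ after rejection and $w^S$ after service.*

**Proof.** Given $Z=z$, raise the rejection flag with probability $(1+\vartheta)w^R(z)/w(z)$. Raise the check flag with probability $(1+\vartheta)v(z)/(\vartheta w(z))$. Since $v(0)=0$, no unavailable check is used. Both flags have mass $(1+\vartheta)|w^R|$.

The rejected mass at $z$ is $w^R(z)$. With $v(m+1)=0$, the served mass that ends at $z$ is $w(z)-w^R(z)-v(z)+v(z+1)=w^S(z)$. ∎

Lemmas 3–5 concern regular markets with $n$ large. Fix a small $\epsilon\le\delta/8$ that depends only on $\delta$; it is chosen in the proof of Lemma 3. Let $\Lambda$ have density $g(y)=\frac\epsilon2e^{-\epsilon|y|}$.

For real $x$, the *Laplace law* $\pi^x$ is the law of $\lceil x+\Lambda\rceil$ clipped to $\{0,\dots,m\}$. Thus $\bar\pi^x(z)=P(x+\Lambda>z-1)$ for $1\le z\le m$. Its mean $M(x)$ increases continuously and strictly from $0$ to $m$, so a Laplace law is determined by its mean. Put
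$$b=\sum_{j=0}^{m-1}e^{-\epsilon j}.$$
Then $4\theta\le b=O(1)$ and $M(0)=b/2$.

**Lemma 3.** *Let $\vartheta\in[\theta/2,2\theta]$ satisfy $(d-1)\vartheta\le m-\theta/2$. Suppose that, given some past event, $Z$ has the Laplace law with mean $(d-1)\vartheta$. Ignore the limits on objects and arrivals. Then there are flag rules with cutoff $c_\vartheta$, balanced given that event and the subsequent record, which make $d-1$ rejections. Except with probability $e^{-\Omega(n)}$, they finish within $N+\delta n/2$ periods.*

**Proof.** For $1\le j\le d-1$, let $\pi_j=\pi^{x_j}$ have mean $j\vartheta$. Let $\pi_0$ be the point mass at $0$. We keep the conditional law of $Z$ equal to $\pi_j$ while $j$ rejections remain. To do so, apply Lemma 2 with
$$w=\pi_j,\qquad w^R=h_j\pi_{j-1},\qquad w^S=(1-h_j)\pi_j,\qquad h_j=\frac{\phi_j}{1+\vartheta}.$$
Then $v=h_j(\bar\pi_j-\bar\pi_{j-1})\ge0$ sums to $\vartheta h_j$. It remains to choose $\phi_j$ so that
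$$\phi_j\pi_{j-1}\le\pi_j,\qquad\phi_j(\bar\pi_j-\bar\pi_{j-1})\le\vartheta\pi_j. \tag{4}$$

For $j=1$, we have $x_1\le0$ because $M(0)\ge\vartheta$. Hence $\pi_1(0)\ge1/2$, and $\pi_1(z)\ge(1-e^{-\epsilon})\bar\pi_1(z)$ for $z\ge1$. So $\phi_1=\min\{1/2,\vartheta(1-e^{-\epsilon})\}$ satisfies (4).

For $j\ge2$, let $\Delta_j=x_j-x_{j-1}$. Since $\log g$ is $\epsilon$-Lipschitz, $\pi_{j-1}\le e^{\epsilon\Delta_j}\pi_j$. For the same reason, when $z\ge1$,
$$\bar\pi_j(z)-\bar\pi_{j-1}(z)=P(z-1<x_j+\Lambda\le z-1+\Delta_j)\le\Delta_je^{\epsilon(1+\Delta_j)}\pi_j(z).$$
So $\phi_j=e^{-\epsilon(1+\Delta_j)}\min\{1,\vartheta/\Delta_j\}$ satisfies (4).

We next bound $\Delta_j$. We have
$$M'(x)=\sum_{z=1}^mg(z-1-x)\ge e^{-\epsilon}P(0<x+\Lambda\le m). \tag{5}$$
This gives $M'\ge1/4$ on $[0,m-1]$. Also $M'=\epsilon M$ for $x\le0$, and $M'=\epsilon(m-M)$ for $x\ge m-1$. Thus $M'=\Omega(1)$ wherever $\theta/2\le M\le m-\theta/2$. It follows that $\Delta_j=O(1)$ and $\phi_j=\Omega(1)$, uniformly in $j$.

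Let $x^*=\epsilon^{-1}\log\epsilon^{-1}$. By (5), $M'\ge1-2\epsilon$ on $[x^*,m-x^*]$. Both $M(x^*)$ and $m-M(m-x^*)$ are $O(1)$, so this interval contains all but $O(1)$ of the $x_j$. Hence, for all but $O(1)$ indices, $\Delta_j\le\vartheta/(1-2\epsilon)$ and $\phi_j\ge1-C\epsilon$. Here $C$ depends on $\delta$ but not on $\epsilon$.

The waits between rejections are independent geometric variables with success probabilities $h_j=\Omega(1)$. Since $(d-1)(1+\vartheta)\le N$, their total has mean at most $N/(1-C\epsilon)+O(1)$. Choose $\epsilon$ so that this is below $N+\delta n/4$ for large $n$. A Chernoff bound completes the proof. ∎

**Lemma 4.** *Let $K=1/(\epsilon\rho(1-\rho))$ and $\kappa=\theta/(2bK)$, both of order one. Let $a_1,\dots,a_{\ell+1}>0$ and $e_i=a_{i+1}/a_i-1$ satisfy*
$$a_1=a_{\ell+1},\qquad|e_i|\le\kappa,\qquad\sum_{i\le\ell}a_i+a_{\ell+1}/\kappa=1 .$$
*After a random initial write-off, there are flag rules with cutoff $c$, balanced given that nobody has yet been rejected, with the following properties.*

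1. *The first rejection occurs at $i\le\ell$ with probability $a_i$. Given this, $Z$ has the Laplace law with mean $(d-1)\theta+bKe_i$.*
2. *Given only that the first rejection occurs by date $\ell$, the value of $Z$ at that rejection has the Laplace law with mean $(d-1)\theta$.*

**Proof.** Let $\iota$ be the point mass at $m$. Let $\gamma$ be the law on $\{0,\dots,m-1\}$ with $\gamma([0,z])=e^{-\epsilon(m-1-z)}$. The Laplace laws with $x\ge m-1$ are exactly the mixtures $(1-\alpha)\iota+\alpha\gamma$ with $0<\alpha\le1/2$. Such a mixture has mean $m-\alpha b$.

Put $\alpha_0=\theta/b\le1/4$ and $\alpha_i=\alpha_0-Ke_i\in[\alpha_0/2,3\alpha_0/2]$. Let $S_i=\sum_{j=i}^\ell a_j+a_{\ell+1}/\kappa$. Backward induction, using $a_{i+1}\ge(1-\kappa)a_i$, gives $S_i\ge a_i/\kappa\ge2Ka_i$. Define
$$w_i=(S_i-Ka_i)\iota+Ka_i\gamma,\qquad w_i^R=a_i\big((1-\alpha_i)\iota+\alpha_i\gamma\big).$$

Write off checks so that $Z$ starts with law $w_1$. At date $i$, apply Lemma 2 to $(w_i,w_i^R,w_{i+1})$ with $\vartheta=\theta$. To check its hypotheses, note that
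$$w_i-w_i^R-w_{i+1}=\alpha_0a_i(\iota-\gamma).$$
So $v(z)=\alpha_0a_i\gamma([0,z-1])\ge0$, which sums to $\alpha_0a_ib=\theta a_i$.

For $z<m$, we have $\gamma([0,z-1])\le\gamma(z)/\epsilon$. Thus $v(z)$ and $w_i^R(z)$ are at most $a_i\gamma(z)/\epsilon=\rho(1-\rho)w_i(z)$. At $z=m$, both are at most $a_i\le\rho(1-\rho)w_i(m)$. The hypotheses therefore hold.

Property 1 follows because $m-\alpha_ib=(d-1)\theta+bKe_i$. Property 2 follows because $\sum_{i\le\ell}a_ie_i=a_{\ell+1}-a_1=0$, so the pooled weight on $\gamma$ is $\alpha_0$. ∎

**Lemma 5.** *Let $A=\{H>k\}$ and $P_i=P(A\mid t_1,\dots,t_i)$. Then $P(A)$ and $E(H-k)^+$ are both $\Theta(n^{-1/2}e^{-n\mathrm{KL}(k/n\|\rho)})$, and $\sum_{i\le n}EP_i^2=O(P(A))$. The same holds for $A=\{H<m\}$, with $E(m-H)^+$ and $\mathrm{KL}(m/n\|\rho)$.*

**Proof.** For $h\ge k$, the ratio $P(H=h+1)/P(H=h)$ is at most $1-\Omega(1)$. So $H-k$ has geometric tails given $A$, and both quantities are $\Theta(P(H=k+1))$. Stirling's formula gives the stated order.

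Put $j=n-i$ and $a=(k/n-\rho)/3$. Let $H'$ count the high types among the last $j$ agents. Then $P_i$ is the probability that an independent $\mathrm{Bin}(j,\rho)$ variable exceeds $k-H+H'$.

Given $A$, the event $H-k>aj$ has probability $O(e^{-\Omega(j)})$. Given any value $H>k$, the variable $H'$ is hypergeometric with mean at least $jk/n$. By Hoeffding's inequality, $H'<j(k/n-a)$ then has probability at most $e^{-2a^2j}$.

Outside these two events, $k-H+H'\ge j(\rho+a)$, and so $P_i\le e^{-2a^2j}$. Therefore
$$EP_i^2=P(A)\,E[P_i\mid A]=O\big(P(A)e^{-\Omega(j)}\big).$$
Summing over $j$ proves the bound. For $\{H<m\}$, count low types instead. ∎

**Lemma 6.** *In the secret quota mechanism, the flag of the larger quota is never raised when its counter is zero.*

**Proof.** Let $Y_i$ and $Y_i'$ be the counters of the larger and smaller quota before date $i$. Put $\vartheta=Y_1/Y_1'\ge1$ and $\alpha=Y_1/N$. When flagged, the counters fall with probabilities $\alpha$ and $1-\alpha$ respectively, and $(1-\alpha)\vartheta=\alpha$. Define
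$$G_i(x)=E(x-Y_i)^+,\qquad Q_i(x)=E(x-\vartheta Y_i')^+ .$$

We show by induction that $Y_i\ge0$ and that $G_i\le Q_i$ at all integers $x\ge0$. Both claims hold at $i=1$. If they hold at $i$, then
$$P(Y_i=0)=G_i(1)\le Q_i(1)=1-\phi_i .$$
So the flag is raised only where $Y_i>0$, and $Y_{i+1}\ge0$.

By the priority rule, the flag is up and $Y_i\le x$ with probability $(P(Y_i\le x)-1+\phi_i)^+$. Since $P(Y_i\le x)=G_i(x+1)-G_i(x)$,
$$G_{i+1}(x)=\max\big\{G_i(x),\ (1-\alpha)G_i(x)+\alpha G_i(x+1)-\alpha(1-\phi_i)\big\}.$$
For the other counter, $Q_{i+1}\ge Q_i$, and
$$\begin{aligned}Q_{i+1}(x)&=Q_i(x)+(1-\alpha)\big[Q_i(x+\vartheta)-Q_i(x)-\vartheta(1-\phi_i)\big]\\&\ge(1-\alpha)Q_i(x)+\alpha Q_i(x+1)-\alpha(1-\phi_i).\end{aligned}$$
The inequality uses the convexity of $Q_i$ and $\vartheta\ge1$. Hence $G_{i+1}\le Q_{i+1}$. ∎

**Proof of Corollary 1.** Write $x=1-F(t)$ and $H_x\sim\mathrm{Bin}(n,x)$. For a positive density, Erlanson and Kleiner (2024, Theorem 1 and Section 3.3) show that $V_{\rm static}$ is the maximum over $\varphi\in[(k-m)/n,k/n]$ of
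$$\int_0^1\min\big\{E\min(H_x,k),\ E\min(H_x,m)+n\varphi x,\ k-n\varphi(1-x)\big\}\,dt .$$
Take $\varphi=(k-m)/n$, which makes the third term redundant. Put $\psi_1(x)=E(H_x-k)^+$ and $\psi_2(x)=E(m-H_x)^+$. Since $B=\int_0^1\min\{nx,\ m+(k-m)x\}\,dt$,
$$B-V_{\rm static}\le\frac1{\underline f}\int_0^1\Big(\big[\psi_1(x)-N(x-\rho)^+\big]^++\big[\psi_2(x)-N(\rho-x)^+\big]^+\Big)dx .$$

Consider the first term. For $x\le\rho$ and $h>k$, the logarithmic derivative of $x^h(1-x)^{n-h}$ is at least $\delta^2n$. So $\psi_1(x)\le\psi_1(\rho)e^{-\delta^2n(\rho-x)}$ there.

For $x\ge\rho$, the function $\psi_1(x)-N(x-\rho)$ is convex and vanishes at $1$. It is negative at $\rho+1/n$, where $\psi_1$ is exponentially small. Its positive part is thus at most $\psi_1(\rho)$ and is supported in $[\rho,\rho+1/n]$.

The first term therefore integrates to $O(\psi_1(\rho)/n)$, and the second is symmetric. By Lemmas 1 and 5,
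$$0\le B-V_{\rm static}=O(n^{-3/2}e^{-nI}).$$
This is $o(B-V_{\rm none})$, and $B-V_{\rm none}$ is the smallest of the four shortfalls in Theorem 2. ∎
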